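# Sharp Mutual Information Bounds for Averaged Stochastic Gradient Descent in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual information between a training set and the parameter learned from it is a standard measure of overfitting. For stochastic gradient descent (SGD), existing bounds add noise to the algorithm, add noise in the analysis, or replace the algorithm by a diffusion. We determine the mutual information of multi-pass SGD itself for linear regression with Gaussian label noise, uniformly in the number of steps after a burn-in. With $n$ observations, $d$ parameters, step size $h$ and a random initialization, it equals an explicit log-determinant up to $o(d)$ whenever $d\log^5 n=o(\min\{n,1/h\})$. The conclusion can fail at $d=n$ and at $d\asymp 1/h$. In particular, averaging the iterates over $\alpha$ epochs retains $\frac d2\log(1+\alpha)+o(d)$ nats. We show that no estimator with the same worst-case risk retains asymptotically less. The proof bounds conditional entropy through the joint covariance of two runs on the same data, and controls that covariance at every scale.

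## 1. Introduction

A learning algorithm turns a sample of size $n$ into a parameter $\Theta$. The mutual information $\mathcal I$ between the two measures how much of the sample the parameter retains. For any evaluation loss with values in $[0,1]$, the expected generalization gap is at most $\sqrt{\mathcal I/(2n)}$ (Russo and Zou, 2016; Xu and Raginsky, 2017).

The basic test case is stochastic gradient descent (SGD) for linear regression. Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, write $H=X^\top X/n$, and suppose that
$$y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n).$$
Starting from $\theta_0\sim N(0,s^2I_d)$, SGD draws independent uniform indices $i_1,i_2,\dots$ and sets
$$\theta_j=\theta_{j-1}+h\,x_{i_j}\big(y_{i_j}-x_{i_j}^\top\theta_{j-1}\big).\tag{1}$$
It returns the last iterate or an average of recent iterates.

Given the data, each update has only $n$ possible outcomes. The only continuous randomness comes from $\theta_0$, and the updates contract it exponentially fast. Conditioning on the indices and following this contraction gives a bound on $\mathcal I(\theta_k;y)$ that grows like $kh\operatorname{tr}H$. This raises two questions. *Does index sampling keep the information bounded as training continues? If it does, what is the value?*

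### 1.1. Related Work

Most information bounds for iterative methods require injected noise and accumulate over the steps (Pensia, Jog and Loh, 2018; Negrea et al., 2019). Neu et al. (2021) reach SGD by adding noise only in the analysis; see Partohaghighi (2026) for a recent refinement. Their method bounds the information in a perturbed output and pays separately for the perturbation. Wang and Mao (2024) note that the direct method is blocked by the possibility of infinite information. They obtain time-independent bounds after replacing the gradient noise by Gaussian noise, as in Mandt, Hoffman and Blei (2017). These works leave open whether the Gaussian model gives the right answer for SGD.

Sharp Gaussian approximations of SGD are available in Wasserstein distance (Zhang and Xie, 2026; Seo, 2026). They give no upper bound on information, since a singular law can be arbitrarily close to a Gaussian in that distance. Singular laws do occur: stationary distributions of SGD can be fractal (Camuto et al., 2021), and they include the Bernoulli convolutions (Shirokoff and Zaleski, 2024).

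### 1.2. Our Contribution

We answer both questions for (1), for well-conditioned designs in nearly linear dimension. If $d\log^5n=o(\min\{n,1/h\})$, then after a logarithmic number of relaxation times, and uniformly thereafter,
$$\mathcal I(\theta_k;y)=\tfrac12\log\det\Big(I+\frac{2}{nh}H^{-1}\Big)+o(d).$$
We obtain a corresponding formula for averages over a window of iterates. When the window covers $\alpha$ epochs and many relaxation times, the design and the step size drop out, leaving
$$\tfrac d2\log(1+\alpha)+o(d).$$
We then prove a matching lower bound for all estimators of equal accuracy. *Averaged SGD therefore attains the optimal trade-off between risk and information without any added noise.*

Estimating a density through two independent copies is a classical device. It appears in projection theorems and the study of Bernoulli convolutions (Kaufman, 1968; Peres and Solomyak, 1996), and in entropy bounds for noisy Gaussian projections (Reeves, 2017). We develop a weighted version that recovers Shannon entropy with the correct constant. We combine it with an anti-concentration estimate that holds at arbitrarily small scales.

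### 1.3. Paper Structure

Section 2 describes the method, and Section 3 states the main theorem. Section 4 treats optimality, random designs and the need for the assumptions. Section 5 derives the theorem from a sequence of lemmas. The remaining proofs are in the appendices.

## 2. Approach

Fix integers $0\le T\le k$, and let $U$ be an independent uniform variable on $(0,1)$. We study
$$\Theta=\frac{\theta_k+\dots+\theta_{k-T+1}+U\theta_{k-T}}{T+U}=:\sum_{j=0}^Tw_j\theta_{k-j}.$$
This is the time average of the SGD path over a window of length $T+U$. For $T=0$ it is the last iterate. The fractional part $U$ is used only to make one matrix invertible, with an integrable logarithmic condition number.

We write $\operatorname{Ent}$ for differential entropy and $\|\cdot\|$ for the operator norm. For positive definite matrices, $M=(1+O(t))M'$ means $(1-Ct)M'\preceq M\preceq(1+Ct)M'$.

### 2.1. An Entropy Bound from an Exchangeable Pair

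The main difficulty is to bound $\operatorname{Ent}(\Theta\mid y)$ from below. Although $\Theta$ is a complicated mixture given the data, it is Gaussian given the indices and $U$. The following result, proved in Appendix A, takes advantage of this.

**Proposition 1.** *Let $\omega$ be a random element and let $\varepsilon,\zeta$ be standard Gaussian vectors, all independent. Let*
$$Y=b(\omega)+M(\omega)\varepsilon+M_0(\omega)\zeta\in\mathbb R^d$$
*be square integrable, with $M_0$ almost surely invertible. Suppose that $\Gamma_0=\operatorname{Cov}(Y\mid\omega)$ satisfies $\mathbb E\Gamma_0\preceq I$ and $\mathbb E|\log\det\Gamma_0|<\infty$.*

*Construct $Y'$ from the same $\varepsilon$ and an independent copy $(\omega',\zeta')$, and put $\Gamma=\operatorname{Cov}((Y,Y')\mid\omega,\omega')$. For every $p\ge2$ and every integrable function $\tau(\omega)\ge0$,*
$$\frac d2\log(2\pi e)-\operatorname{Ent}(Y\mid\varepsilon)\le\frac dp+2\,\mathbb E\tau+\log\sup_{|u|=1}\mathbb E\Big[e^{-\tau(\omega)-\tau(\omega')}(u^\top\Gamma u)^{-2pd}\Big].$$

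**Remark 1** (Interpretation of the bound). The last term is small when no fixed linear combination of $Y$ and $Y'$ is likely to have a small conditional variance. The penalty $\tau$ suppresses rare values of $\omega$ that would dominate this negative moment. We pay only the mean of the penalty.

### 2.2. The Comparison Matrix and the Exchangeable Pair

Let $\hat\theta$ be the least-squares estimator. Let $P$ be the projection onto the column space of $X$, and put $\Pi=I-P$.

Number the indices backwards, $\omega_l=i_{k+1-l}$, and extend them to an infinite i.i.d. sequence. We call $\omega=(U,\omega_1,\omega_2,\dots)$ the *seed*. With $w_j=0$ for $j>T$, and with products ordered from left to right, define
$$Q(j,l)=\prod_{r=j+1}^{l}\big(I-hx_{\omega_r}x_{\omega_r}^\top\big),\qquad S_l=\sum_{j<l}w_jQ(j,l-1),\qquad G_l=x_{\omega_l}e_{\omega_l}^\top-\frac{X^\top}{n}.$$
The residual is $y-X\hat\theta=\sigma\Pi\varepsilon$, and $X^\top\Pi=0$. Unrolling (1) therefore gives
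$$\Delta:=\Theta-\hat\theta=\sigma N\varepsilon+S_{k+1}(\theta_0-\hat\theta),\qquad N=h\sum_{l=1}^kS_lG_l\Pi .\tag{2}$$
The matrices $G_l$ are independent and centered, and $S_l$ depends only on $U,\omega_1,\dots,\omega_{l-1}$.

We compare $N$ with the matrix obtained by replacing the random products by their means, a technique used for scalar iterates by Wang et al. (2025). With $A=I-hH$, set
$$\bar S_l=\sum_{j<l}w_jA^{l-1-j},\qquad V=h\sum_{l=1}^{T+\ell}\bar S_lG_l ,$$
where the cutoff $\ell\asymp h^{-1}\log n$ is fixed in Section 5.

The exchangeable pair $(\Delta,\Delta')$ comes from two runs on the same data, with independent seeds and initializations. Primes refer to the second run.

## 3. Information Bounds for Stochastic Gradient Descent

### 3.1. Assumptions

Fix $\mu\in(0,1]$ and $K\ge2$. The constants $c,C,C_1,\dots$ depend only on $\mu$ and $K$. For $n\ge3$, put
$$L=\log n,\qquad m=\min\{n,1/h\},\qquad \gamma=(d/m)^{1/5}L .$$

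**Assumption 1** (Conditioning). $\mu I\preceq H\preceq I$.

**Assumption 2** (Spread design). For every $\mathcal J\subseteq\{1,\dots,n\}$, we have $\big\|\sum_{i\in\mathcal J}x_ix_i^\top\big\|\le K(d+|\mathcal J|L)$.

**Assumption 3** (Polynomial range). Each of $1/h$, $T$, $s/\sigma$, $\sigma/s$ and $|\beta|/\sigma$ is at most $n^K$.

There is no upper bound on the number of steps $k$.

**Example 1.** Let the rows be i.i.d., centered and sub-Gaussian, with covariance $2\mu I\preceq H_0\preceq I/2$. The submatrix with rows in $\mathcal J$ has norm $O(\sqrt d+\sqrt{|\mathcal J|}+z)$ with probability at least $1-2e^{-z^2}$ (Vershynin, 2018, Theorem 4.6.1). Take $z^2=3|\mathcal J|L$ and a union bound. Then Assumption 2 holds with probability $1-O(n^{-2})$, for $K$ depending on the sub-Gaussian constant. The same theorem gives $\|H-H_0\|=O(\sqrt{(d+L)/n})$ with that probability, and hence Assumption 1 when $\gamma$ is small.

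### 3.2. Information Bounds

Define
$$\psi(z)=\int_0^1(1-a)e^{-za}\,da=\frac{z-1+e^{-z}}{z^2},\qquad \Sigma=h\,\psi(hTH),$$
and
$$\mathcal I_\star(H)=\tfrac12\log\det\big(I+(nH\Sigma)^{-1}\big).$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\gamma\le c$. Then, for every $k\ge T+CL/h$,*
$$\big|\mathcal I(\Theta;y)-\mathcal I_\star(H)\big|\le Cd\gamma .$$
*Moreover,*
$$\operatorname{Ent}(\Theta\mid y)\ge\tfrac12\log\det(2\pi e\sigma^2\Sigma)-Cd\gamma\tag{3}$$
*and*
$$\mathbb E(\Theta-\beta)(\Theta-\beta)^\top=(1+O(\gamma^2))\,\sigma^2\big(\Sigma+(nH)^{-1}\big).\tag{4}$$

**Remark 2** (Interpretation of Theorem 1). The quantity $\mathcal I_\star$ is the information in $\hat\theta$ plus independent $N(0,\sigma^2\Sigma)$ noise. It is the value that the Ornstein–Uhlenbeck model predicts. Since $\psi(0)=1/2$, the case $T=0$ is the last-iterate formula of Section 1.2.

For $T=0$ and $h\ge1/n$, the information is $O(d)$. The Xu–Raginsky bound for fresh labels at the same design is then $O(\sqrt{d/n})$, however many passes are made. The error in Theorem 1 is additive, and it is of lower order than $\mathcal I_\star$ when $\gamma\to0$ and either $nh=O(1)$ or $T\gtrsim n$.

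**Remark 3** (Scope). The proof uses the quadratic loss and Gaussian labels to make $\Theta$ Gaussian given the seed. We do not prove the formula for other losses, and we do not claim that the exponent $1/5$ is optimal.

## 4. Implications of the Information Bounds

### 4.1. Optimality of Iterate Averages

**Corollary 1** (Information after $\alpha$ epochs). *In the setting of Theorem 1, let $T=\alpha n$ with $hT\ge1$, and put $\delta=\gamma+1/(hT)$. Then*
$$\mathcal I(\Theta;y)=\frac d2\log(1+\alpha)+O(d\delta),\qquad \mathbb E|X(\Theta-\beta)|^2=(1+O(\delta))\Big(1+\frac1\alpha\Big)\sigma^2d .$$

*Proof.* We have $z\psi(z)=1-(1-e^{-z})/z$. Hence every eigenvalue of $nH\Sigma$ is at least $c/\alpha$ and equals $(1+O(1/(hT)))/\alpha$. Apply Theorem 1. ∎

For fixed $\alpha$, a step size with $\delta\to0$ exists as soon as $dL^5=o(n)$. The resulting trade-off cannot be improved by any algorithm, including one that adds noise deliberately.

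**Proposition 2** (Lower bound for all estimators). *Suppose that Assumption 1 holds and $n\ge1/\mu$, and fix $\alpha>0$. Let $\tilde\Theta$ be a randomized estimator with $\mathbb E|X(\tilde\Theta-\beta)|^2\le(1+1/\alpha)\sigma^2d$ for all $|\beta|\le\sigma n^K$. Then*
$$\sup_{|\beta|\le\sigma n^K}\mathcal I(\tilde\Theta;y)\ge\frac d2\log(1+\alpha)-O_\alpha(d/n).$$

*Proof.* Multiply $\beta,\hat\theta,\tilde\Theta$ by $(nH)^{1/2}/\sigma$ to obtain $b,\hat b,\tilde b$. Then $Z=\hat b-b$ is standard Gaussian.

Give the coordinates of $b$ independent priors with density $n^{-1}\cos^2(\pi z/(2n))$ on $[-n,n]$, the usual choice for the van Trees inequality (Gill and Levit, 1995). The resulting prior $f$ is supported in $\{|\beta|\le\sigma n^K\}$ and satisfies $\mathbb E|\nabla\log f(b)|^2=\pi^2d/n^2$.

Integration by parts gives $\mathbb E[Z\mid y]=-\mathbb E[\nabla\log f(b)\mid y]$. Given $y$, the vector $\tilde b-\hat b$ is independent of $Z$, and $\mathbb E|\tilde b-\hat b|^2=O_\alpha(d)$. By Cauchy–Schwarz, $\mathbb E(\tilde b-\hat b)^\top Z=O_\alpha(d/n)$. Thus $\mathbb E(\tilde b-b)^\top Z=d+O_\alpha(d/n)$, and
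$$\mathbb E\Big|Z-\frac{\alpha}{1+\alpha}(\tilde b-b)\Big|^2\le\frac{d}{1+\alpha}+O_\alpha(d/n).$$
Finally, $\mathcal I(\tilde b;y\mid b)\ge\operatorname{Ent}(Z)-\operatorname{Ent}(Z\mid b,\tilde b)$. Bound the last entropy by that of a Gaussian with the displayed second moment. ∎

### 4.2. Random Designs

The formula is unchanged when the covariates count as part of the training set.

**Corollary 2.** *Let $\mu I\preceq H_0\preceq I$. Suppose that $X$ is random and independent of the other variables. Suppose also that the hypotheses of Theorem 1 and the bound $\|H-H_0\|\le\gamma$ hold almost surely. Then*
$$\big|\mathcal I(\Theta;(X,y))-\mathcal I_\star(H_0)\big|\le Cd\gamma .$$

*Proof.* Duhamel's formula gives $\|e^{-zH}-e^{-zH_0}\|\le\gamma ze^{-\mu z}\le C\gamma e^{-\mu z/2}$. Since $\psi(z)\asymp\min\{1,1/z\}$, it follows that $\Sigma=(1+O(\gamma))h\psi(hTH_0)$. Also $H^{-1}=(1+O(\gamma))H_0^{-1}$.

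For the lower bound, use $\mathcal I(\Theta;(X,y))\ge\mathcal I(\Theta;y\mid X)$. For the upper bound, average (3) and (4) over $X$, and bound $\operatorname{Ent}(\Theta)$ by the Gaussian entropy corresponding to (4). ∎

This covers the i.i.d. designs of Example 1, conditioned on an event of probability $1-O(n^{-2})$.

### 4.3. Necessity of the Assumptions

The Gaussian model does not always predict the information correctly.

**Proposition 3.**

1. *If $0<h|x_i|^2<2$ for some $i$, then $\mathcal I((\theta_j,\theta_k);y)=\infty$ for all $0\le j<k$. In particular, $\mathcal I(\theta_k;y)=\infty$ when $\theta_0$ is deterministic.*
2. *If $h|x_i|^2=1$ for some $i$, then $\mathcal I(\theta_k;y)=\infty$ for all $k\ge1$.*
3. *If $n=d$, $X$ is invertible and $h\max_i|x_i|^2\le1$, then $\mathcal I(\theta_k;y)\to\infty$ as $k\to\infty$.*

*Proof.* With positive probability, steps $j+1,\dots,k$ all use index $i$. On that event, $\theta_k=(I-hx_ix_i^\top)^{k-j}\theta_j+a\,x_iy_i$ for a constant $a\ne0$. This equation has probability zero under the product of the marginal laws, which proves the first claim. The second follows in the same way from the equation $x_i^\top\theta_k=y_i$.

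For the third claim, $\mathbb E|\theta_k-X^{-1}y|^2$ contracts by a factor of at most $1-h\lambda_{\min}(H)$ at each step. Mutual information is lower semicontinuous under weak convergence, and $\mathcal I(X^{-1}y;y)=\infty$. ∎

Under Assumption 1, the second case occurs for some $h\le1/(\mu d)$. The range of dimensions in Theorem 1 is therefore optimal up to logarithmic factors.

## 5. Derivation of the Information Bound

By scaling, we take $\sigma=1$. We take $\gamma$ sufficiently small, which forces $n$ and $1/h$ to be large. Set
$$D=20K,\qquad \nu=1-\frac{h\mu}2,\qquad \ell=\Big\lceil\frac{4DL}{\mu h}\Big\rceil,\qquad \kappa^2=\min\{h,1/T\},$$
with $\kappa^2=h$ when $T=0$. Assume that $k\ge T+\ell$. Then $\nu^\ell\le n^{-2D}$, $\ell\le n^{K+1}$ and $\kappa^2\ge n^{-K}$.

Assumption 2 gives $|x_i|^2\le2KdL$. Consequently,
$$\tfrac12I\preceq I-hx_ix_i^\top\preceq I,\qquad \|G_l\|\le C\sqrt{dL},\qquad h\|G_l\|\le1,\qquad h\ell\|G_l\|\le n.\tag{5}$$
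In particular, every $Q(j,l)$ and every $S_l$ has norm at most one.

### 5.1. Reduction to an Entropy Deficit

**Lemma 1.** *Let $\mathcal D=\frac12\log\det(2\pi e\operatorname{Cov}\Delta)-\operatorname{Ent}(\Delta\mid\varepsilon)$. Then*
$$0\le\mathcal I(\Theta;y)-\frac12\log\frac{\det\operatorname{Cov}\Theta}{\det\operatorname{Cov}\Delta}\le\mathcal D .$$

*Proof.* The upper bound follows from $\operatorname{Ent}(\Theta\mid y)=\operatorname{Ent}(\Delta\mid\varepsilon)$ and the Gaussian upper bound on $\operatorname{Ent}(\Theta)$.

For the lower bound, recall that $\hat\theta$ is Gaussian. Bound $\operatorname{Ent}(\hat\theta\mid\Theta)$ by the Gaussian entropy of the residual from the linear regression of $\hat\theta$ on $\Theta$. This gives
$$\mathcal I(\Theta;y)\ge\mathcal I(\Theta;\hat\theta)\ge\frac12\log\frac{\det\operatorname{Cov}\hat\theta\,\det\operatorname{Cov}\Theta}{\det\operatorname{Cov}((\hat\theta,\Theta))}.$$
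The denominator equals $\det\operatorname{Cov}((\hat\theta,\Delta))$, which is at most $\det\operatorname{Cov}\hat\theta\,\det\operatorname{Cov}\Delta$. ∎

### 5.2. Preliminary Estimates

The three lemmas of this subsection are proved in Appendix B. Put $a_l=\sum_{j<l}w_j\nu^{l-1-j}$, so that $\|\bar S_l\|\le a_l$.

**Lemma 2.** *We have $ha_l\le C\kappa\sqrt h$ and $h^2\sum_la_l^2\le C\kappa^2$. Furthermore,*
$$c\kappa^2I\preceq\Sigma\preceq C\kappa^2I,\qquad \mathbb E[VV^\top\mid U]=(1+O(1/m))\Sigma .$$

**Lemma 3.** *With probability at least $1-n^{-2D}$, the following hold:*

- *(a) $\|Q(T,T+\ell)\|\le n^{-D}$ and $\|Q(T,T+\ell)^{-1}\|\le n^{C_1}$;*
- *(b) $\|S_{T+1}^{-1}\|\le n^{K+1}$;*
- *(c) $\big\|h\sum_{l\le T+\ell}S_lG_l\Pi-V\big\|\le\kappa\gamma^2$.*

Because $k$ is unbounded, we must allow these estimates to fail on some stretches of the run. Put $k_j=T+j\ell$, and call $(k_{j-1},k_j]$ the $j$th block. With sums taken over that block, define
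$$Q_j=Q(k_{j-1},k_j),\qquad N_j=h\sum_lQ(k_{j-1},l-1)G_l\Pi,\qquad V_j=h\sum_lA^{l-1-k_{j-1}}G_l .$$
Block $j$ is *regular* if
$$\|Q_j\|\le n^{-D},\qquad\|Q_j^{-1}\|\le n^{C_1},\qquad\|N_j-V_j\|\le\sqrt h\,\gamma^2 .$$
The blocks are independent. By Lemma 3 with $T=0$, each is irregular with probability at most $n^{-2D}$.

Let $J_0$ be the largest $J$ such that more than $J/\ell$ of the first $J$ blocks are irregular, and let $J_0=0$ if there is no such $J$. Call block $j$ *good* if, for every $i\ge j$, at least half of the blocks $j,\dots,i$ are regular. A good block is regular.

For $k_j\le k$, let $R_j=h\sum_{l=k_j+1}^kQ(k_j,l-1)G_l\Pi$. Then
$$N=h\sum_{l\le T}S_lG_l\Pi+S_{T+1}R_0,\qquad R_{j-1}=N_j+Q_jR_j .\tag{6}$$
By (5), $\|R_j\|\le n\sum_{i\ge j}\|Q_{j+1}\cdots Q_i\|$. If $j$ is good, at least $(i-j-1)/2$ of the factors in the $i$th term have norm at most $1/4$. Hence
$$\|Q_jR_j\|\le3n^{1-D}\qquad\text{for every good }j\text{ with }k_j\le k.\tag{7}$$

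**Lemma 4.** *We have $\mathbb EJ_0\le n^{-D}$ and $\mathbb E\log^2\|S_{T+1}^{-1}\|\le Cd^2L^2$. There is an event $\mathcal T$, determined by the seed, such that $\mathbb P(\mathcal T^c)\le2n^{-D}$ and, on $\mathcal T$,*
$$J_0=0,\qquad\|S_{T+1}^{-1}\|\le n^{K+1},\qquad\|N-V\|\le2\kappa\gamma^2 .$$
*Furthermore, $\operatorname{Cov}\Delta=(1+O(\gamma^2))\Sigma$. Equation (4) holds, and it also holds with $\operatorname{Cov}\Theta$ on the left.*

### 5.3. Bounding the Conditional Variance of the Pair

We first bound the variance at its natural scale. The proof of the next lemma is also in Appendix B.

**Lemma 5.** *For $(u,u')\ne0$ and $\gamma^2\le t\le1/2$,*
$$\mathbb P\Big(|V^\top u+V'^\top u'|^2\le(1-t)(u^\top\Sigma u+u'^\top\Sigma u')\Big)\le e^{-ct^2m/L^4}.$$

Apply this with $T=0$, $u'=-u$ and $t=1/2$, in which case $\Sigma=hI/2$. If two independent copies of a vector both lie within $\sqrt h|u|/4$ of a point, they lie within $\sqrt h|u|/2$ of each other. Therefore, for $u\neq0$,
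$$\sup_{z\in\mathbb R^n}\mathbb P\big(|V_j^\top u-z|\le\sqrt h\,|u|/4\big)\le e^{-cm/L^4}.\tag{8}$$

Next we pass to arbitrarily small scales. Successive blocks contribute to $N^\top u$ at successively smaller scales. For $N^\top u$ to come very close to a prescribed point, many blocks must each hit a target fixed by the preceding ones.

Put $C_2=C_1+K+2$ and
$$\Lambda=n^{C_2J_0}\|S_{T+1}^{-1}\|\ge1 .$$

**Lemma 6.** *For every unit vector $u\in\mathbb R^d$, every $z\in\mathbb R^n$ and every $1\le q\le cm/L^5$,*
$$\mathbb E\Big[\Lambda^{-2q}\big(|N^\top u-z|^2+s^2|S_{k+1}^\top u|^2\big)^{-q}\Big]\le n^{Cq}.$$

*Proof.* Condition on $U,\omega_1,\dots,\omega_T$, and let $v_0=S_{T+1}^\top u/|S_{T+1}^\top u|$. By (6) and the identity $S_{k+1}=S_{T+1}Q(T,k)$, the expression in parentheses is at least $\|S_{T+1}^{-1}\|^{-2}F$, where
$$F=|R_0^\top v_0-z_0|^2+s^2|Q(T,k)^\top v_0|^2>0$$
for a fixed vector $z_0$. We claim that, for every $J\ge1$,
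$$\mathbb P\big(J_0<J,\ F\le n^{-2C_2J}\big)\le\big(2e^{-cm/L^4}\big)^J.\tag{9}$$
We work on the event in (9) and write $v_j=(Q_1\cdots Q_j)^\top v_0$.

*Step 1: the first $J$ blocks lie within the run.* At most $J/\ell$ of these blocks are irregular, and each irregular block has $\|Q_j^{-1}\|\le2^\ell$ by (5). Thus, for $j\le J$,
$$|v_j|\ge|v_J|\ge2^{-J}n^{-C_1J}\ge n^{K+1}n^{-C_2J}.\tag{10}$$
If $k_J>k$, then $\sqrt F\ge s|v_J|>n^{-C_2J}$, a contradiction. We may therefore assume that $k_J\le k$.

*Step 2: most of these blocks are good.* This is the covering argument behind the lemma of Pliss (1972). Working from left to right, cover the blocks in $\{1,\dots,J\}$ that are not good by disjoint intervals. Each interval starts at such a block, and more than half of its blocks are irregular.

Let $J'$ be the larger of $J$ and the last right endpoint. Since $J'>J_0$ and $\ell\ge8$, the intervals have total length at most $J'/4$. At most $J'/4-(J'-J)\le J/4$ of this length lies in $\{1,\dots,J\}$. So at least $3J/4$ of the first $J$ blocks are good.

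*Step 3: each good block hits a predetermined target.* Put $z_{j-1}=z_0-\sum_{i<j}N_i^\top v_{i-1}$. By (6),
$$R_0^\top v_0-z_0=(N_j+Q_jR_j)^\top v_{j-1}-z_{j-1}.$$
If $j\le J$ is good, then regularity, (7) and (10) give
$$|V_j^\top v_{j-1}-z_{j-1}|\le\big(n^{-K-1}+\sqrt h\gamma^2+3n^{1-D}\big)|v_{j-1}|\le\sqrt h\,|v_{j-1}|/4 .$$

Let $E_j$ be the event that $|V_j^\top v_{j-1}-z_{j-1}|\le\sqrt h\,|v_{j-1}|/4$. It depends only on the first $j$ blocks. The vectors $v_{j-1}$ and $z_{j-1}$ depend only on the first $j-1$ blocks, and $V_j$ is independent of those. By (8), the conditional probability of $E_j$ given the first $j-1$ blocks is at most $e^{-cm/L^4}$. At least $3J/4$ of the events $E_1,\dots,E_J$ occur, so a union bound over subsets of $\{1,\dots,J\}$ proves (9).

*Step 4: summing over scales.* Let $J_1$ be the least $J\ge1$ with $F>n^{-2C_2J}$. Then $n^{-2qC_2J_0}F^{-q}\le n^{2qC_2(J_1-J_0)}$. Either $J_1\le J_0+1$, or the event in (9) occurs with $J=J_1-1$. Hence
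$$\mathbb E\big[n^{-2qC_2J_0}F^{-q}\big]\le n^{2qC_2}\sum_{J\ge0}\big(2n^{2qC_2}e^{-cm/L^4}\big)^J\le2n^{2qC_2},$$
provided that $qL^5/m$ is small enough. ∎

### 5.4. Final Bound

*Proof of Theorem 1.* By Lemmas 1 and 4, it suffices to show that $\mathcal D\le Cd\gamma$.

We apply Proposition 1 to $Y=(\operatorname{Cov}\Delta)^{-1/2}\Delta$, which has the required form by (2). The law of total covariance gives $\mathbb E\Gamma_0\preceq I$. We also have $\operatorname{Cov}(\Delta\mid\omega)\succeq s^2S_{k+1}S_{k+1}^\top$ and $\|S_{k+1}^{-1}\|\le2^k\|S_{T+1}^{-1}\|$. Lemma 4 therefore supplies the invertibility and integrability conditions.

Take $p=1/\gamma$ and $q=2pd$, so that $qL^5/m=2\gamma^4$. Unit vectors in Proposition 1 correspond to pairs with
$$u^\top(\operatorname{Cov}\Delta)u+u'^\top(\operatorname{Cov}\Delta)u'=1 .$$
For such a pair, the quadratic form is $\mathcal V=\operatorname{Var}(u^\top\Delta+u'^\top\Delta'\mid\omega,\omega')$. The vectors $\Pi\varepsilon$, $\hat\theta$, $\theta_0$ and $\theta_0'$ are independent, so
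$$\mathcal V\ge|N^\top u+N'^\top u'|^2+s^2|S_{k+1}^\top u|^2+s^2|S_{k+1}'^\top u'|^2 .$$

By Lemmas 2 and 4, $|u|,|u'|\le C/\kappa$ and $u^\top\Sigma u+u'^\top\Sigma u'=1+O(\gamma^2)$. Since $\operatorname{Cov}\Delta\preceq I/2$, we may assume by symmetry that $|u|\ge1$. Condition on $\omega'$ and apply Lemma 6 with exponent $2q$. This shows that
$$\Xi=(\Lambda\Lambda')^{-2q}\mathcal V^{-q}\qquad\text{satisfies}\qquad(\mathbb E\Xi^2)^{1/2}\le n^{C_3q}.$$

For large constants $C_4$ and $C_5$, choose
$$t=C_4\gamma^2,\qquad\tau=\mathbf 1_{\mathcal T^c}\,(2q\log\Lambda+C_5qL).$$
Since $q,d\le n$, Lemma 4 and Cauchy–Schwarz give $\mathbb E\tau\le1/n$. On $\mathcal T$ we have $\Lambda\le n^{K+1}$. We split $\mathbb E[e^{-\tau-\tau'}\mathcal V^{-q}]$ into three parts.

1. *Both seeds lie in $\mathcal T$, and the event of Lemma 5 does not occur.* Then $\mathcal V\ge1-C\gamma^2$, so the contribution is at most $e^{Cq\gamma^2}$.
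2. *Both seeds lie in $\mathcal T$, and that event occurs.* By Cauchy–Schwarz, the contribution is at most $n^{(4K+4+C_3)q}e^{-ct^2m/(2L^4)}$. Since $t^2m/L^4=C_4^2qL/2$, this is at most $1/n$.
3. *At least one seed lies outside $\mathcal T$.* The contribution is at most $n^{(2K+2+C_3-C_5)q}\le1/n$.

Proposition 1 now gives
$$\mathcal D\le d\gamma+\frac2n+\log\Big(e^{Cq\gamma^2}+\frac2n\Big)\le Cd\gamma .\qquad∎$$

## Appendix A. Proof of Proposition 1

Let $f(z\mid\varepsilon)$, $f_\omega(z)$ and $f_\omega(z\mid\varepsilon)$ be the densities of $Y$ given $\varepsilon$, given $\omega$, and given both. Let $f_{\omega,\omega'}$ be the density of $(Y,Y')$ given the two seeds. Set
$$\phi=\tau+p\log\det\Gamma_0,\qquad g(\omega,z)=e^{-\phi(\omega)}f_\omega(z)^{-1/2},$$
and
$$\mathcal Z=\mathbb E_\varepsilon\int\big(\mathbb E_\omega[f_\omega(z\mid\varepsilon)g(\omega,z)]\big)^2dz .$$
Bayes' rule and two applications of Jensen's inequality give
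$$\mathcal Z=\mathbb E\Big[f(Y\mid\varepsilon)\,\mathbb E[g(\omega,Y)\mid Y,\varepsilon]^2\Big]\ge\exp\big\{\operatorname{Ent}(Y\mid\omega)-\operatorname{Ent}(Y\mid\varepsilon)-2\mathbb E\phi\big\}.\tag{11}$$
Expanding the square instead gives
$$\mathcal Z=\mathbb E\bigg[e^{-\phi-\phi'}\int\frac{f_{\omega,\omega'}(z,z)}{\sqrt{f_\omega(z)f_{\omega'}(z)}}\,dz\bigg].\tag{12}$$

Fix the seeds, and let $\rho_1,\dots,\rho_d\in[0,1)$ be the canonical correlations of $Y$ and $Y'$. There are affine maps $a,a'$ such that the pairs $(a_i(Y),a_i'(Y'))$ are independent, each with standard Gaussian marginals and correlation $\rho_i$. Evaluating these maps at $z$,
$$\frac{f_{\omega,\omega'}(z,z)}{f_\omega(z)f_{\omega'}(z)}=\prod_i\frac1{\sqrt{1-\rho_i^2}}\exp\Big\{\frac{2\rho_ia_ia_i'-\rho_i^2(a_i^2+a_i'^2)}{2(1-\rho_i^2)}\Big\}\le\prod_i\frac1{\sqrt{1-\rho_i^2}}\exp\Big\{\frac{\rho_i(a_i^2+a_i'^2)}{2(1+\rho_i)}\Big\}.$$
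For a standard Gaussian $\xi$, we have $\mathbb E e^{\rho\xi^2/(1+\rho)}=\sqrt{(1+\rho)/(1-\rho)}$. By Cauchy–Schwarz, the integral in (12) is therefore at most $\prod_i(1-\rho_i)^{-1}$.

Next,
$$\log(1+\rho)\le\rho\le\frac1{4(p-1)}+(p-1)\rho^2\le\frac1p-(p-1)\log(1-\rho^2).$$
It follows that
$$\prod_i(1-\rho_i)^{-1}\le e^{d/p}\prod_i(1-\rho_i^2)^{-p}=e^{d/p}\Big(\frac{\det\Gamma_0\det\Gamma_0'}{\det\Gamma}\Big)^p,$$
so $\mathcal Z\le e^{d/p}\,\mathbb E[e^{-\tau-\tau'}(\det\Gamma)^{-p}]$.

Computing the volume of an ellipsoid in polar coordinates gives $(\det\Gamma)^{-1/2}=\int(u^\top\Gamma u)^{-d}du$, where $du$ is the uniform probability measure on the unit sphere of $\mathbb R^{2d}$. By Jensen's inequality, $(\det\Gamma)^{-p}\le\int(u^\top\Gamma u)^{-2pd}du$.

Finally, $\mathbb E\log\det\Gamma_0\le\log\det\mathbb E\Gamma_0\le0$. Hence
$$\operatorname{Ent}(Y\mid\omega)-2\mathbb E\phi=\frac d2\log(2\pi e)-2\mathbb E\tau-\Big(2p-\frac12\Big)\mathbb E\log\det\Gamma_0\ge\frac d2\log(2\pi e)-2\mathbb E\tau .$$
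Substituting these bounds into (11) completes the proof. ∎

## Appendix B. Proofs of the Results from Section 5

### B.1. Proof of Lemma 2

The weights sum to one, and they are at most $1/T$ when $T\ge1$. Thus $ha_l\le C\kappa^2\le C\kappa\sqrt h$. Also $h\sum_la_l=2/\mu$, which gives $h^2\sum_la_l^2\le C\kappa^2$. The bounds on $\Sigma$ follow from $\psi(z)\asymp\min\{1,1/z\}$.

We have $\mathbb EG_lG_l^\top=(1-1/n)H$ and
$$h^2\sum_{l\ge1}\bar S_lH\bar S_l=h(2I-hH)^{-1}\sum_{j,j'}w_jw_{j'}A^{|j-j'|}.$$
The terms with $l>T+\ell$ contribute at most $Cn^{-4D}$ in norm.

The weights form the law of $\lfloor(T+U)\xi\rfloor$ for $\xi$ uniform on $(0,1)$. Under this representation, $|j-j'|$ differs from $T|\xi-\xi'|$ by at most 2. For an eigenvalue $\lambda$ of $H$, it follows that
$$\sum_{j,j'}w_jw_{j'}(1-h\lambda)^{|j-j'|}=(1+O(h))\,2\psi\big(-T\log(1-h\lambda)\big)=(1+O(h))\,2\psi(hT\lambda).$$
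The last step holds because $\psi(z)$ is decreasing and $z\psi(z)$ is increasing. This proves the formula for $\mathbb E[VV^\top\mid U]$. ∎

### B.2. Proof of Lemma 3

We use the matrix Freedman inequality (Tropp, 2011, Corollary 1.3). Let $\xi_l$ be $d_1\times d_2$ martingale differences with $\|\xi_l\|\le b$. Suppose that $\sum_l\mathbb E_{l-1}\xi_l\xi_l^\top$ and $\sum_l\mathbb E_{l-1}\xi_l^\top\xi_l$ both have norm at most $v$. Then
$$\mathbb P\Big(\Big\|\sum_l\xi_l\Big\|\ge z\Big)\le(d_1+d_2)\exp\Big\{-\frac{z^2}{2v+2bz/3}\Big\}.$$
For $d_1,d_2\le n$, the sum therefore has norm at most $C(\sqrt{vL}+bL)$, outside an event whose probability is any prescribed negative power of $n$. We condition on $U$ throughout.

*Products.* As in Kathuria, Mukherjee and Srivastava (2020), write
$$Q(j,l)-A^{l-j}=-h\sum_{r=j+1}^lQ(j,r-1)\big(x_{\omega_r}x_{\omega_r}^\top-H\big)A^{l-r}.$$
Since $\|\mathbb E(x_{\omega_r}x_{\omega_r}^\top-H)^2\|\le CdL$ and $\|A\|\le1-h\mu$, we may take $b,v\le ChdL$. A union bound gives $\|Q(j,l)-A^{l-j}\|\le\eta:=CL\sqrt{hd}$ for all $j\le l\le T+\ell$.

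Split $(j,l]$ into $r\le h(l-j)+1$ pieces of length at most $\lceil1/h\rceil$, and expand the product over the pieces. Since $1-h\mu\le\nu^2$ and $\eta$ is small,
$$\|Q(j,l)-A^{l-j}\|\le(1-h\mu)^{l-j}\big((1+C\eta)^r-1\big)\le C\eta\,\nu^{l-j}.\tag{13}$$
This gives the first bound in (a). The product over each piece has least singular value at least $(1-h)^{\lceil1/h\rceil}-\eta\ge1/10$, and a block has $O(L)$ pieces. This gives the second bound.

By (13), $\|S_l-\bar S_l\|\le C\eta a_l$ for $l\le T+\ell$. The sums $\sum_{r=1}^T(1-h)^r$ and $\sum_{r=1}^T\nu^r$ are both of order $\min\{T,1/h\}$, so $\bar S_{T+1}\succeq ca_{T+1}I$. Since $a_{T+1}\ge1/(2T+2)$, we obtain (b).

*The linearization error.* The matrix in (c) equals
$$h\sum_{l\le T+\ell}(S_l-\bar S_l)G_l\Pi-h\sum_{l\le T+\ell}\bar S_lG_lP.$$
Using $P_{ii}\le|x_i|^2/(\mu n)$, we have
$$\|\mathbb EG_lG_l^\top\|\le1,\qquad\|\mathbb EG_l^\top G_l\|\le CdL/n,\qquad\|\mathbb EG_lPG_l^\top\|\le CdL/n .$$

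Multiply the $l$th term of the first sum by the predictable indicator of $\{\|S_l-\bar S_l\|\le C\eta a_l\}$. This changes nothing on the event (13). By Lemma 2 and (5), we may take $v\le C\eta^2\kappa^2$ and $b\le C\eta\kappa\sqrt{hdL}$ for the first sum. For the second sum we may take $v\le C\kappa^2dL/n$ and $b\le C\kappa\sqrt{hdL}$.

Both sums thus have norm at most $C\kappa L^{3/2}\sqrt{d/m}\le C\kappa\gamma^{5/2}$. This proves (c) for small $\gamma$. ∎

### B.3. Proof of Lemma 4

Put $r=\lfloor J/\ell\rfloor+1$. The probability that at least $r$ of the first $J$ blocks are irregular is at most $\binom Jrn^{-2Dr}\le(e\ell n^{-2D})^r$. Summing over $J$ gives
$$\mathbb EJ_0\le\sum_{r\ge1}r\ell^2(e\ell n^{-2D})^r\le n^{-D}.$$

Next, $S_{T+1}=(M+UI)/(T+U)$, where $M=\sum_{j<T}Q(j,T)$ is independent of $U$. Let $z_1,\dots,z_d\in\mathbb C$ be the eigenvalues of $M$. Since $\|S_{T+1}\|\le1$,
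$$0\le\log\|S_{T+1}^{-1}\|\le-\log|\det S_{T+1}|\le d\log(T+1)+\sum_i\log_+\frac1{|U+z_i|}.$$
Each term of the last sum has second moment bounded by an absolute constant. This proves the second claim.

Let $\mathcal T$ be the intersection of $\{J_0=0\}$ with the event of Lemma 3. On $\mathcal T$ the first block is good. By (6) and (7), $\|N-V\|\le\kappa\gamma^2+3n^{1-D}\le2\kappa\gamma^2$.

For every seed, (5) gives $\|V\|\le T+n$ and $\|N\|\le T+n\sum_{i\ge0}\|Q_1\cdots Q_i\|$. The blocks are independent and $\mathbb E\|Q_1\|^4\le2^{-4}$, so both norms are at most $n^{K+1}$ in $L^4$. Cauchy–Schwarz on $\mathcal T^c$ now gives $\mathbb E\|N-V\|^2\le C\kappa^2\gamma^4$. By Lemma 2,
$$\mathbb ENN^\top=(1+O(\gamma^2))\Sigma .$$

The other term in (2) is negligible, because $\|S_{k+1}\|\le\|Q_1\|$ implies
$$\mathbb E|S_{k+1}(\theta_0-\hat\theta)|^2\le2n^{-2D}n^{2K+2}\le\kappa^2\gamma^4 .$$
Finally, $N\varepsilon=N\Pi\varepsilon$ is centered and independent of $\hat\theta\sim N(\beta,(nH)^{-1})$. The statements about second moments follow. ∎

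### B.4. Proof of Lemma 5

Condition on $U$ and $U'$, and normalize so that $|u|^2+|u'|^2=1$. Put $Z=V^\top u+V'^\top u'$ and $v=u^\top\Sigma u+u'^\top\Sigma u'$. By Lemma 2, $v\asymp\kappa^2$ and $\mathbb E|Z|^2=(1+O(1/m))v$. The coordinates of $Z$ are
$$Z_i=h\sum_l(x_i^\top\bar S_lu)\Big(\mathbf 1\{\omega_l=i\}-\frac1n\Big)+h\sum_l(x_i^\top\bar S_l'u')\Big(\mathbf 1\{\omega_l'=i\}-\frac1n\Big).$$

*Removing large coefficients.* The matrix $B=A/\nu$ satisfies $\|B\|\le\nu$ and $\|I-B\|\le h$. Define
$$g_i=\sup_{r\ge0}\max\{|x_i^\top B^ru|,|x_i^\top B^ru'|\}.$$
By telescoping,
$$g_i\le\sum_{r\ge0}\big(|x_i^\top B^r(I-B)u|+|x_i^\top B^r(I-B)u'|\big).$$
Minkowski's inequality and Assumption 2 give $\sum_{i\in\mathcal J}g_i^2\le C_6(d+|\mathcal J|L)$ for every $\mathcal J$.

The set $\mathcal O=\{i:g_i^2>2C_6L\}$ therefore satisfies $|\mathcal O|L\le d$. A second use of Assumption 2, together with Lemma 2, gives $\sum_{i\in\mathcal O}\mathbb EZ_i^2\le C\kappa^2d/n$.

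*Truncation.* For $i\notin\mathcal O$ we have $|x_i^\top\bar S_lu|\le C\sqrt L\,a_l$, and likewise for the second run. By Lemma 2, the summands of $Z_i$ and its standard deviation are all at most $C\kappa\sqrt{L/m}$.

Put $z_\ast=C_7\kappa L^{3/2}/\sqrt m$, with $C_7$ large. Bernstein's inequality gives $\mathbb E[Z_i^2;|Z_i|>z_\ast]\le\kappa^2/n^2$. Hence
$$\Psi=\sum_{i\notin\mathcal O}\min\{Z_i^2,z_\ast^2\}$$
satisfies $\Psi\le|Z|^2$ and $\mathbb E\Psi\ge(1-Cd/m)v\ge(1-t/2)v$.

*Concentration.* Resampling one index $\omega_l$ changes at most two coordinates of $Z$. It changes $\Psi$ by at most $Cz_\ast\sqrt L\,ha_l$. The squares of these bounds, summed over both runs, total at most $C\kappa^4L^4/m$. The bounded differences inequality (McDiarmid, 1989) gives
$$\mathbb P(\Psi\le\mathbb E\Psi-tv/2)\le e^{-ct^2m/L^4}.\qquad∎$$
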